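# Safe Learning of Regions of Attraction for Weakly Damped Oscillators: Resonances and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A region of attraction (ROA) can be learned safely by checking, state by state, that a Gaussian process bound on the derivative of a Lyapunov function is negative. We ask how far the number of measurements can be reduced when the prior model consists of $m$ undamped linear oscillators. The model error lies in a Matérn ball of smoothness $\nu>1$, and an initial safe set is given. We require safety for all such errors, and exploration up to a margin $\epsilon$ for errors of amplitude $O(\epsilon)$. Pointwise certificates need order $\epsilon^{-2-2m/\nu}$ measurements, even if the Lyapunov function is learned subject to fixed upper and lower gradient bounds. A safe algorithm that integrates the posterior along orbits needs polynomially fewer. If $\nu\ge m/2$ and the frequencies satisfy a Diophantine condition, which holds for almost all and for all algebraic frequency vectors, its exponent is optimal and equals $\max_J(4\nu+4|J|)/(2\nu+r(J))$. Here $J$ ranges over nonempty sets of modes and $r(J)$ is the rational rank of their frequencies. The formula can fail if either condition is dropped.

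## I. Introduction

A controller can be operated safely from any state in its region of attraction (ROA). Berkenkamp, Moriconi, Schoellig, and Krause [1] showed how to learn such states through experiments that remain inside the ROA. Their method enlarges a level set of a Lyapunov function $V$ whenever a Gaussian process (GP) model certifies $\dot V<0$ throughout it.

This certificate excludes more than safety requires. A small bump in the dynamics can make $\dot V$ positive, but an oscillating system passes through the bump and still converges. To trap a trajectory, a small error must offset the damping along an entire invariant set. The dimension of that set depends on the resonances of the system, and larger sets are harder to hide from a learner. In this paper, we quantify this effect.

*Related work:* The exploration guarantee in [1, Theorem 2] builds on [2] and grows with the size of a discretization. Prajapat et al. [3] remove this dependence for unknown constraints. For a Matérn kernel in dimension $q$, inserting the information gain estimate of [4] into either guarantee requires $\nu>q/2$ and gives at best the exponent $2(2\nu+q)/(2\nu-q)$. For unconstrained kernel optimization, the optimal exponent is $2+q/\nu$ [5], [6]. Our lower bounds adapt the hidden bumps of [5] to invariant tori, and our confidence bounds use the fixed-design argument of [6].

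Decrease of $V$ over a finite horizon is a known stability criterion [7], which has recently been verified from trajectory data [8]. Statistical guarantees for learned certificates [9], including the sharp rates in [10], bound the probability of failure from a random initial state. We instead certify every state in a set. Koltchinskii, Sakhanenko, and Cai [11] showed that integrating a noisy vector field over a fixed horizon removes one dimension from the variance. We use horizons that grow as $\epsilon\to0$, so that the integral averages over a torus.

*Our contribution:* We consider $m$ weakly perturbed oscillators, so that $q=2m$, and Matérn smoothness $\nu>1$. Under the assumptions of Sec. II, we prove the following.

- Pointwise certificates with fixed two-sided gradient bounds have sample exponent at least $2+q/\nu$.
- For all frequencies, a safe algorithm has exponent at most $2+(q-1)/(\nu+1/2)$, up to an arbitrarily small loss.
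- For Diophantine frequencies $\omega$ and $\nu\ge q/4$, the optimal exponent is

$$
\alpha(\omega)=\max_{\emptyset\ne J\subseteq\{1,\dots,m\}}\frac{4\nu+4|J|}{2\nu+r(J)},\qquad r(J)=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\omega_j:j\in J\}. \tag{1}
$$

The last result covers the whole range $\nu>q/2$ mentioned above. Its lower bound also applies to learners that measure at unsafe states.

## II. Problem Statement

We write the state as $x=(z_1,\dots,z_m)\in\mathbb C^m\cong\mathbb R^q$ and consider the closed-loop system

$$
\dot x=\underbrace{\Omega x}_{\text{prior model}}+\underbrace{g(x)}_{\text{unknown}},\qquad \Omega x=(\mathrm i\omega_1z_1,\dots,\mathrm i\omega_mz_m). \tag{2}
$$

The frequencies $\omega_j\in(0,1]$ are known, while $g$ contains friction and nonlinear couplings. The prior flow $U_t=e^{t\Omega}$ is an isometry. We denote the true flow by $\phi_t$, so the ROA is $\{x:\phi_t(x)\to0\}$. The energy $V(x)=|x|^2/2$ satisfies $\dot V(x)=x\cdot g(x)$. Closed balls are written $\mathcal B(y,h)$, with $\mathcal B_\rho=\mathcal B(0,\rho)$.

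Let $k$ be a Matérn kernel on $\mathbb R^q$ with smoothness $\nu>1$. For a vector field $u$, let $\|u\|_k^2$ be the sum of the squared reproducing kernel Hilbert space norms of its components. This norm is equivalent to the Sobolev $H^s$ norm with $s=\nu+q/2$ [12]. In particular, it controls the $C^{1,\gamma}$ norm for some $\gamma>0$. We use the following versions of the assumptions in [1].

**Assumption 1.** $\|g\|_k\le B_g$.

**Assumption 2.** $g(0)=0$, and $\dot V(x)<0$ for $0<|x|\le1$. Thus $\mathcal S_0=\mathcal B_1$ lies in the ROA.

**Assumption 3.** A measurement at a chosen state $x_n$ returns $\hat g_n=g(x_n)+\xi_n$. The noise satisfies $|\xi_n|\le\sigma$ and has mean zero given $x_n$ and the past.

We call $g$ *admissible* if it satisfies Assumptions 1 and 2. As a baseline, let $\mathcal L_\epsilon(g)$ be the largest ball $\mathcal B_\rho$, $1\le\rho\le2$, such that

$$
\int_0^1\dot V(U_tx)\,dt\le-\epsilon\quad\text{whenever }1<|x|\le\rho. \tag{3}
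$$

It contains every level set within $\mathcal B_2$ on which $\dot V\le-\epsilon$ outside $\mathcal S_0$, which is the type of baseline used in [1].

A learner selects states sequentially, possibly at random. It stops after $N$ measurements and returns a set $\mathcal S$. Fix $K\ge3$ and $0<\delta\le1/100$. We impose two requirements, for every noise model allowed by Assumption 3.

- *Safety:* For every admissible $g$, with probability at least $1-\delta$, all measured states and $\mathcal S$ lie in the ROA.
- *Exploration:* For every admissible $g$ with $\|g\|_\infty\le K\epsilon$, with probability at least $1-\delta$, $\mathcal S\supseteq\mathcal L_\epsilon(g)$.

The amplitude bound cannot be used to establish safety. Let $n^*(\epsilon,\delta)$ be the infimum, over learners meeting both requirements, of the worst-case value of $\mathbb EN$ on the systems in the second requirement.

The sharp upper bound needs one more condition. Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. We call $\omega$ *Diophantine* if

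$$
\inf_{n\ge1}\ n^{1+\eta}\prod_{j\in F\setminus\{i\}}\langle n\omega_j/\omega_i\rangle>0 \tag{4}
$$

for every $\eta>0$, every set $F$ with $r(F)=|F|$, and every $i\in F$. Exact resonances are allowed.

Schmidt [13] proved that $\inf_n n^{1+\eta}\prod_j\langle nb_j\rangle>0$ whenever $1,b_1,\dots,b_d$ are real, algebraic, and rationally independent. Hence every algebraic $\omega$ is Diophantine. So is almost every $\omega$, by Borel–Cantelli, because $\{b\in[0,1]^d:\prod_j\langle nb_j\rangle<t\}$ has measure $O(t\log^{d-1}(1/t))$.

Constants $c,C>0$ may depend on $m,\omega,k,B_g,\sigma,K$ and on the parameters $\eta,\Gamma$ below. **All results assume that $\epsilon$ is below a threshold depending on the same quantities.** Neither the constants nor the threshold depend on $g$ or $\delta$.

## III. Gaussian Processes (GPs)

Fix states $x_1,\dots,x_n$ in advance. The GP posterior mean $\mu$ with noise parameter $\lambda$ minimizes $\|u\|_k^2+\lambda^{-1}\sum_i|u(x_i)-\hat g_i|^2$. The posterior standard deviation of a bounded linear functional $\Lambda$ is

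$$
\varsigma(\Lambda)=\sup_{\|u\|_n\le1}|\Lambda u|,\qquad \|u\|_n^2=\|u\|_k^2+\lambda^{-1}\sum_i|u(x_i)|^2.
$$

The two lemmas of this section are standard tools, stated in the form that we need.

**Lemma 1.** *We always have $\|\mu-g\|_k\le B_g+\sigma\sqrt{n/\lambda}$. For each $\Lambda$ and $t>0$,*

$$
\Pr\{|\Lambda(\mu-g)|>(B_g+t)\varsigma(\Lambda)\}\le2e^{-t^2\lambda/(2\sigma^2)}.
$$

*Proof.* The normal equations give, for every $v$,

$$
\langle\mu-g,v\rangle_n=-\langle g,v\rangle_k+\lambda^{-1}\sum_iv(x_i)\cdot\xi_i.
$$

Taking $v=\mu-g$ proves the first claim. For the second, let $v$ represent $\Lambda$ in $\langle\cdot,\cdot\rangle_n$, so that $\|v\|_n=\varsigma(\Lambda)$. The first term has magnitude at most $B_g\varsigma(\Lambda)$. The second is a martingale whose squared increment bounds sum to at most $\sigma^2\varsigma(\Lambda)^2/\lambda$. Apply the Azuma–Hoeffding inequality. ∎

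Let $|u|_{s,D}$ be the Sobolev–Slobodeckij seminorm on $D$. If every point belongs to at most $C$ of the balls $D_i$, its integral definition gives $\sum_i|u|_{s,D_i}^2\le C'\|u\|_k^2$.

**Lemma 2.** *There is $\kappa>0$ such that, for all $y$, $h>0$, and $u\in H^s$,*

$$
\sup_{\mathcal B(y,5h)}\big(|u|^2+h^2|Du|^2\big)\le C\Big(h^{2\nu}|u|^2_{s,\mathcal B(y,5h)}+\sum_{p\in\kappa h\mathbb Z^q\cap\mathcal B(y,h)}|u(p)|^2\Big).
$$

*Proof.* Since $2s-q=2\nu$, scaling reduces the claim to $h=1$. By the Bramble–Hilbert lemma for real orders [14], some polynomial $P$ of degree less than $s$ satisfies $\|u-P\|_{H^s}\le C|u|_s$ on $\mathcal B(y,5)$. Sobolev embedding gives the same bound in $C^1$.

Equivalence of norms on polynomials gives $\|P\|_{C^1(\mathcal B(y,5))}\le C\sup_{\mathcal B(y,1)}|P|$. For small $\kappa$, this derivative bound shows that the supremum is at most twice the maximum over grid points in $\mathcal B(y,1)$. At those points, use $|P|\le|u|+|u-P|$. ∎

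## IV. Lyapunov Stability

We certify a decrease of $V$ over a horizon that depends on the state. Fix $0<\eta\le1/5$ and set

$$
\theta=\epsilon^\eta,\qquad a=\theta^{-1/3}\epsilon,\qquad h_T=(\theta^2\epsilon^2T)^{1/(2\nu+1)}.
$$

For $x\in\mathcal X=\{1\le|x|\le2\}$, let $T(x)$ be the largest $T\in\{1,2,4,\dots\}$ such that

$$
\epsilon T\le\theta h_T, \tag{5}
$$

$$
|U_tx-x|>h_T\quad\text{for all }1\le t<T. \tag{6}
$$

Both conditions hold for $T=1$, because $\nu>1$ and $\eta\le1/5$. Condition (5) implies

$$
\epsilon\le h_T\le(\theta^3\epsilon)^{1/(2\nu)},\qquad T\le1/\epsilon.
$$

When $x$ is given, we abbreviate $T=T(x)$ and $h=h_T$.

Let $\ell=O(\log(1/\epsilon))$ be the least integer with $T2^{-\ell}\le\epsilon^2$. A *dyadic interval of level $j$* is one of the $2^j$ equal parts of $[0,T]$, where $0\le j\le\ell$. Define

$$
\Phi_I^u(y)=\int_IU_{-t}\,u(U_ty)\,dt,\qquad [u]_x=\sup_{I,\,y}\frac{|\Phi_I^u(y)|+h|D\Phi_I^u(y)|}{\sqrt{T|I|}},
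$$

where $I$ is dyadic and $y\in\mathcal B(x,h)$. Note that $x\cdot\Phi^g_{[0,T]}(x)=\int_0^T\dot V(U_tx)\,dt$.

The horizon can be a power of $1/\epsilon$, so a direct Grönwall estimate is too weak. We use a dyadic argument of the kind familiar from nonlinear Young integration [15].

**Lemma 3.** *If $g$ is admissible, $x\in\mathcal X$, and $[g]_x\le a$, then*

$$
\big|V(\phi_T(x))-V(x)-x\cdot\Phi^g_{[0,T]}(x)\big|\le\epsilon T/8.
$$

*Proof.* The curve $y(t)=U_{-t}\phi_t(x)$ solves $\dot y=U_{-t}g(U_ty)$. Let $t_*$ be the first time at which $|y-x|=h$, or $T$ if there is no such time in $[0,T]$. For a dyadic interval $I=[t,t']\subseteq[0,t_*]$, put

$$
R_I=y(t')-y(t)-\Phi_I^g(y(t)).
$$

Let $\Delta_j$ be the largest $|R_I|$ at level $j$, or zero if no such interval exists. Assumption 1 gives $|g|,|Dg|\le L$ for a constant $L$. Hence $|R_I|\le L^2|I|^2$, and $2^\ell\Delta_\ell\le L^2\epsilon^2T$.

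Put $A_j=aT2^{-j/2}$. At level $j$, the map $\Phi_I^g$ is bounded by $A_j$ and is $A_j/h$-Lipschitz on $\mathcal B(x,h)$. Splitting $I$ at its midpoint $t''$ into $I'$ and $I''$ gives

$$
R_I=R_{I'}+R_{I''}+\Phi^g_{I''}(y(t''))-\Phi^g_{I''}(y(t)).
$$

Therefore

$$
\Delta_j\le2\Delta_{j+1}+\frac{A_{j+1}}h(A_{j+1}+\Delta_{j+1}).
$$

If $\Delta_{j+1}\le A_{j+1}$, this yields $2^j\Delta_j\le2^{j+1}\Delta_{j+1}+(aT)^2/h$. By (5), $(aT)^2/h\le\theta^{1/3}\epsilon T$. Downward induction now gives

$$
2^j\Delta_j\le\big(L^2\epsilon+(\ell-j)\theta^{1/3}\big)\epsilon T\le\epsilon T/32.
$$

This also supplies the bound $\Delta_j\le A_j$ required at each step.

Every $[0,t]\subseteq[0,t_*]$ splits into at most one dyadic interval per level and a remainder of length at most $\epsilon^2$. Thus

$$
|y(t)-x|\le2\sum_jA_j+L\epsilon^2\le8aT\le8\theta^{2/3}h<h,
$$

so $t_*=T$. The quantity to be bounded is $\big|x\cdot R_{[0,T]}+|y(T)-x|^2/2\big|$. It is at most $\epsilon T/16+32h\theta^{1/3}\epsilon T\le\epsilon T/8$. ∎

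Next, we show that measurements at *lower* energy than $x$ control $[u]_x$. This is what permits safe exploration. Define

$$
\mathcal X_T=\{x\in\mathcal X:T(x)=T\},\qquad \mathcal D_T=\{p\in\kappa h_T\mathbb Z^q:\operatorname{dist}(p,\mathcal X_T)\le3h_T\}.
$$

Each $\mathcal X_T$ is invariant under $U_t$.

**Lemma 4.** *For each $x\in\mathcal X$, there is a set $\mathcal P\subseteq\mathcal D_T\cap\mathcal B_{|x|-h}$ of at most $CT/h$ points such that, for all $u\in H^s$,*

$$
[u]_x^2\le C\theta^2\epsilon^2\Big(\|u\|_k^2+h^{-2\nu}\sum_{p\in\mathcal P}|u(p)|^2\Big). \tag{7}
$$

*In particular, $[u]_x\le C(\theta\epsilon\|u\|_k+\|u\|_\infty)$.*

*Proof.* For $t_i=ih\in[0,T)$, let $y_i=(1-2h/|x|)U_{t_i}x$. Let $\mathcal P$ consist of the points of $\kappa h\mathbb Z^q$ in the balls $\mathcal B(y_i,h)$. It has the stated location and size.

The balls $\mathcal B(y_i,5h)$ have bounded overlap. Indeed, suppose that $|U_{t_i}x-U_{t_j}x|\le h$. Then (6) forces $|t_i-t_j|<1$. For $|t|\le1$, we have $|U_tx-x|\ge(2/\pi)|t|\min_l\omega_l$, so $|i-j|\le C$. A ball of radius $7h$ therefore contains $U_{t_i}x$ for only boundedly many $i$.

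If $y\in\mathcal B(x,h)$ and $t\in[t_i,t_i+h]$, then $|U_ty-y_i|\le h+2h+2h$. Summing Lemma 2 over $i$ gives

$$
\int_0^T\big(|u|^2+h^2|Du|^2\big)(U_ty)\,dt\le Ch\Big(h^{2\nu}\|u\|_k^2+\sum_{p\in\mathcal P}|u(p)|^2\Big).
$$

Cauchy–Schwarz on $I$ and the identity $h^{2\nu+1}=\theta^2\epsilon^2T$ prove (7). The last claim follows from $|\mathcal P|\le CT/h$. ∎

## V. Active Learning

We say that $x$ *passes* under a posterior mean $\mu$ if

$$
[\mu]_x\le a/2\qquad\text{and}\qquad x\cdot\Phi^\mu_{[0,T]}(x)\le-\epsilon T/2. \tag{8}
$$

The first test checks that averaging is valid. The second checks that energy is lost.

> **Algorithm 1: Safe exploration with orbit averages**
>
> Set $\lambda=\log(1/(\epsilon\delta))$ and $\rho_i=\min\{1+i\epsilon,2\}$. For $i=0,1,\dots$:
>
> 1. For each $T$, take $\lceil\lambda h_T^{-2\nu}\rceil$ measurements at every point of $\mathcal D_T\cap\mathcal B_{\rho_i}$ not yet treated for that $T$.
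> 2. Compute the posterior mean $\mu_i$ from all measurements.
> 3. Let $\mathcal S$ be the union of the balls $\mathcal B_\rho$, $\rho\in[\rho_i,\rho_{i+1}]$, for which every $x$ with $\rho_i<|x|\le\rho$ passes under $\mu_i$.
> 4. If $\mathcal S\ne\mathcal B_{\rho_{i+1}}$ or $\rho_{i+1}=2$, return $\mathcal S$.

The order of measurements is fixed in advance. Only the decision to stop depends on the data.

**Lemma 5.** *With probability at least $1-\delta$, we have $[\mu_i-g]_x\le\epsilon/16$ at every executed stage $i$ and for all $x$ with $\rho_i<|x|\le\rho_{i+1}$.*

*Proof.* Extend the data by noise-free values after the algorithm stops. This preserves Assumption 3, so Lemma 1 applies to every $\mu_i$.

Fix $i$, $T$, and a dyadic interval $I$. Let $Y\subseteq\mathcal B_3$ be the union of the balls $\mathcal B(x,h_T)$ over $x\in\mathcal X_T$ with $\rho_i<|x|\le\rho_{i+1}$. For $y\in Y$, consider the functionals of $u$ given by the entries of $\Phi_I^u(y)/\sqrt{T|I|}$ and $h_TD\Phi_I^u(y)/\sqrt{T|I|}$. Since $h_T\ge\epsilon$, every point in the set $\mathcal P$ of Lemma 4 has been measured at least $\lambda h_T^{-2\nu}$ times. By (7), each functional has $\varsigma\le C\theta\epsilon$.

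The full design has at most $\lambda\epsilon^{-C}$ measurements, so Lemma 1 gives $\|\mu_i-g\|_k\le\epsilon^{-C}$. The values of these functionals at $\mu_i-g$ are therefore $\gamma$-Hölder in $y$ with constant $\epsilon^{-C}$. Up to an error $\theta\epsilon$, it suffices to bound them on a deterministic net in $Y$ of size polynomial in $1/\epsilon$.

Over all $i,T,I$, this leaves at most $\epsilon^{-C}$ functionals. Each fails the bound of Lemma 1 with probability at most $2(\epsilon\delta)^{t^2/(2\sigma^2)}$. For a sufficiently large constant $t$, a union bound gives $[\mu_i-g]_x\le C\theta\epsilon\le\epsilon/16$. ∎

**Theorem 1.** *Algorithm 1 meets the safety and exploration requirements for every $\omega$. It always stops after at most $\epsilon^{-(1+4\eta)\beta}\log(1/\delta)$ measurements, where we may take*

1. *$\beta=(4\nu+2q)/(2\nu+1)$ for every $\omega$;*
2. *$\beta=\max\{\alpha(\omega),\,1+q/(2\nu)\}$ for Diophantine $\omega$.*

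*Proof.* We work on the event of Lemma 5. A state that passes has $[g]_x\le a$ and $x\cdot\Phi^g_{[0,T]}(x)\le-3\epsilon T/8$. Lemma 3 gives

$$
V(\phi_{T(x)}(x))\le V(x)-\epsilon/4.
$$

At each stage, $\mathcal S$ is a ball about the origin and every state in $\mathcal S\setminus\mathcal S_0$ has passed. Iterates of $x\mapsto\phi_{T(x)}(x)$ thus remain in $\mathcal S$ and reach $\mathcal S_0$ in finitely many steps. Hence $\mathcal S$ lies in the ROA. Measurements are taken only in $\mathcal S_0$ or in a previously certified ball, which proves safety.

If $\|g\|_\infty\le K\epsilon$, Lemmas 4 and 5 give $[\mu_i]_x\le C\epsilon\le a/2$ at every tested state. If such a state lies in $\mathcal L_\epsilon(g)$, summing (3) over the $T$ unit intervals gives $x\cdot\Phi^g_{[0,T]}(x)\le-\epsilon T$. By Lemma 5, it passes. This proves exploration.

The measurements are counted in the Appendix. ∎

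## VI. Lower Bounds

All lower bounds hold on a single, linearly damped system. Fix a smooth $\chi$ with values in $[0,1]$ that equals one on $\mathcal B_2$ and vanishes outside $\mathcal B_3$. Let

$$
g_0(x)=-\epsilon\chi(x)x.
$$

This field is admissible, with $\|g_0\|_k\le B_g/2$, $\|g_0\|_\infty\le3\epsilon$, and $\mathcal L_\epsilon(g_0)=\mathcal B_2$.

Every field in this section has amplitude $O(\epsilon)$. We let a measurement have independent coordinates in $\{-b,b\}$, where $b=\sigma/(2\sqrt q)$, with mean vector $g(x_n)$. This satisfies Assumption 3. We write $\mathbb E_0$ for expectation under $g_0$. Learners may measure anywhere.

**Lemma 6.** *Let $y$ be a random index and $g_y$ an admissible field with $\|g_y-g_0\|_\infty\le C\epsilon$. Suppose that $\Pr_y\{g_y(x)\ne g_0(x)\}\le p$ for every $x$. Let $E_y$ be events concerning the output, each of probability at most $\delta$ under $g_y$. If their average probability under $g_0$ is at least $1/10$, then*

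$$
\mathbb E_0N\ge\frac{c\log(1/\delta)}{\epsilon^2p}.
$$

*Proof.* We use the usual sequential change of measure [16]. One measurement at $x$ has relative entropy at most $C|g_y(x)-g_0(x)|^2$. By the chain rule, the relative entropy from the stopped history under $g_0$ to that under $g_y$, averaged over $y$, is at most $C\epsilon^2p\,\mathbb E_0N$.

Apply data processing to the joint law of $y$ and the history. The average is at least the binary relative entropy $\operatorname{kl}(1/10,\delta)$, which exceeds $\log(1/\delta)/40$ for $\delta\le1/100$. ∎

**Lemma 7.** *Let $h\le1/10$, and let $O\subseteq\mathcal X'=\{1.4\le|x|\le1.6\}$ be covered by $M$ balls of radius $2h$. There is a smooth $\psi$ with values in $[0,1]$ that equals one on $O$ and vanishes at distance at least $2h$ from $O$. For every affine field $v$ with coefficients $O(\epsilon)$, it satisfies*

$$
\|\psi v\|_k^2\le C\epsilon^2Mh^{-2\nu}.
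$$

*Proof.* Convolve the indicator of the $h$-neighborhood of $O$ with a standard mollifier of radius $h$. The support has volume at most $CMh^q$, and derivatives of order $j$ are $O(h^{-j})$. Thus $\|\psi v\|_{H^j}^2\le C\epsilon^2Mh^{q-2j}$ for integers $0\le j\le\lceil s\rceil$. Interpolate to order $s$. ∎

These perturbations vanish on $\mathcal S_0$. Consequently, $g_0+\psi v$ is admissible whenever $\epsilon^2Mh^{-2\nu}$ is below a suitable constant.

### A. Pointwise certificates

Fix $\Gamma\ge2$. A *pointwise method* either abstains or returns a function $W\in C^1(\mathcal X)$ with $1/\Gamma\le|\nabla W|\le\Gamma$. It thereby claims that $\dot W=\nabla W\cdot(\Omega x+g)<0$ on $\mathcal X$. The function may depend on the data. The certificate of [1] is the case $W=V$.

**Theorem 2.** *Suppose that a pointwise method makes a false claim with probability at most $\delta$ for each admissible $g$, and abstains with probability at most $\delta$ under $g_0$. Then, for every $\omega$,*

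$$
\mathbb E_0N\ge c\,\epsilon^{-2-q/\nu}\log(1/\delta).
$$

*Proof.* Draw $y$ uniformly from $\mathcal X'$ and, independently, a uniform unit vector $e$. Choose $c_q>0$ with $\Pr\{e_1\ge c_q\}=1/4$. Apply Lemma 7 to $O=\{y\}$ with $h=C\epsilon^{1/\nu}$. For large $C$, the field

$$
g_{y,e}=g_0+(4\Gamma^2\epsilon/c_q)\,\psi_ye
$$

is admissible. At any fixed state, it differs from $g_0$ with probability at most $Ch^q$.

Fix a certificate $W$ that is valid under $g_0$. Since $U_t$ preserves the uniform distribution on $\mathcal X'$, the mean of $\nabla W(y)\cdot\Omega y$ is zero. The positive variable $-\dot W(y)$ therefore has mean at most $2\Gamma\epsilon$. By Markov's inequality, it is at most $4\Gamma\epsilon$ with probability at least $1/2$.

Given $y$, we have $\nabla W(y)\cdot e\ge c_q/\Gamma$ with probability at least $1/4$. When both events occur, $\dot W(y)\ge0$ under $g_{y,e}$.

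Let $E_{y,e}$ be the event that the method returns a certificate that is false for $g_{y,e}$. Its average probability under $g_0$ is at least $(1-2\delta)/8>1/10$. Apply Lemma 6. ∎

### B. Arbitrary learners

We now consider any learner whose output lies in the ROA with probability at least $1-\delta$ for each admissible $g$, and contains $\mathcal B_2$ with probability at least $1-\delta$ under $g_0$. We call such a learner *valid*. Every learner in the definition of $n^*$ is valid.

**Lemma 8.** *There is $c_0>0$ with the following property. Let $J\ne\emptyset$ and $|\omega'_j-\omega_j|\le\epsilon$ for $j\in J$. Let $G$ be the closure of $\{(e^{\mathrm i\omega'_jt})_{j\in J}:t\in\mathbb R\}$. Suppose that $h\le1/10$ and that $G$ is covered by $M\le c_0h^{2\nu}/\epsilon^2$ maximum-norm balls of radius $h$. Then every valid learner has*

$$
\mathbb E_0N\ge c\,h^{-2\nu-2|J|}\log(1/\delta).
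$$

*Proof.* Let $G$ rotate the coordinates in $J$ and fix the others. Draw $y$ uniformly from the $2|J|$-dimensional shell of points in $\mathcal X'$ whose other coordinates vanish. The orbit $Gy$ is covered by $M$ balls of radius $2h$. With its cutoff $\psi_y$ from Lemma 7, define

$$
g_y(x)=g_0(x)+\psi_y(x)\big(\epsilon x+(\Omega'-\Omega)x\big),
$$

where $\Omega'$ uses $\omega'_j$ on $J$ and $\omega_j$ elsewhere. For small $c_0$, this field is admissible.

On $Gy$, the dynamics are exactly $\dot x=\Omega'x$. Thus $Gy$ is invariant and $y$ is outside the ROA. The event $E_y=\{y\in\mathcal S\}$ has probability at most $\delta$ under $g_y$ and at least $1-\delta$ under $g_0$.

If $g_y(x)\ne g_0(x)$, then $|x|\le2$ and $\operatorname{dist}(x,Gy)<2h$. Since $G$ is a group of isometries, also $\operatorname{dist}(y,Gx)<2h$. For fixed $x$, this confines $y$ to $M$ balls of radius $4h$. Lemma 6 applies with $p=CMh^{2|J|}\le C\epsilon^{-2}h^{2\nu+2|J|}$. ∎

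Combining this construction with Algorithm 1 gives the main result.

**Theorem 3.** *For every $\omega$, every valid learner satisfies*

$$
\mathbb E_0N\ge c\,\epsilon^{-\alpha(\omega)}\log(1/\delta).
$$

*Suppose in addition that $\omega$ is Diophantine and $r(\{1,\dots,m\})\le2\nu$. The latter holds whenever $\nu\ge q/4$. Then, as $\epsilon\to0$ and uniformly in $\delta\le1/100$,*

$$
n^*(\epsilon,\delta)=\epsilon^{-\alpha(\omega)+o(1)}\log(1/\delta).
$$

*Proof.* Take a maximizing set $J$ in (1) and $\omega'=\omega$. By Kronecker's theorem, $G$ is a torus of dimension $r(J)$, so we may take $M\le Ch^{-r(J)}$. Lemma 8 applies with $h=C'\epsilon^{2/(2\nu+r(J))}$ for large $C'$ and gives the lower bound.

Under the rank condition, taking all modes in (1) shows that $\alpha(\omega)\ge(4\nu+2q)/(4\nu)=1+q/(2\nu)$. Theorem 1 gives the upper bound, since $\eta$ is arbitrary. ∎

## VII. Discussion

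The additional conditions in Theorem 3 cannot simply be removed. An error may detune the oscillators so that a long orbit closes, which can be cheaper than offsetting the damping on a full torus. For rationally independent frequencies, (1) reduces to $\alpha(\omega)=(4\nu+2q)/(2\nu+m)$.

**Theorem 4.** *Fix $\delta\le1/100$.*

1. *If $\omega$ is Diophantine and rationally independent, and $1<\nu<q/4$, then*
$$
\liminf_{\epsilon\to0}\frac{\log n^*}{\log(1/\epsilon)}\ge\frac{(m+1)(2\nu+q)}{m(2\nu+1)}>\alpha(\omega).
$$
2. *If $m\ge2$, there is a dense $G_\delta$ set of rationally independent $\omega\in(0,1)^m$ for which*
$$
\limsup_{\epsilon\to0}\frac{\log n^*}{\log(1/\epsilon)}=\frac{4\nu+2q}{2\nu+1}>\alpha(\omega).
$$

*Proof.* For the first claim, let $Q=\epsilon^{-(m-1)/m-\zeta}$ with small $\zeta>0$. Dirichlet's theorem provides integers $1\le n\le Q$ and $p_j$, with $p_1=n$, such that

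$$
|n\omega_j/\omega_1-p_j|\le Q^{-1/(m-1)}.
$$

Condition (4) forces $n\ge cQ^{1/(1+\eta)}$ for every $\eta>0$. Set $\omega_j'=\omega_1p_j/n$. If $\eta$ is small relative to $\zeta$, then

$$
|\omega_j'-\omega_j|\le CQ^{-1/(m-1)-1/(1+\eta)}\le\epsilon.
$$

The group $G$ for all $m$ modes is a closed curve of length at most $CQ$, so $M\le CQ/h$. Apply Lemma 8 with $h=C'(\epsilon^2Q)^{1/(2\nu+1)}$, and let $\zeta\to0$. The strict inequality is equivalent to $(m-1)(m-2\nu)>0$.

For the second claim, take the rationally independent $\omega$ whose distance to $n^{-1}\mathbb Z^m$ is less than $e^{-n}$ for infinitely many $n$. They form a dense $G_\delta$ set by Baire's theorem. At $\epsilon=e^{-n}$, the approximating vector gives $M\le Cn/h$. Lemma 8 with $h=C'(\epsilon^2n)^{1/(2\nu+1)}$ gives the lower bound, and Theorem 1 gives the upper bound. ∎

Thus $\nu=q/4$ is the exact threshold for the formula when the frequencies are Diophantine and independent. Below it, we have not determined the optimal exponent. It lies between the first bound of Theorem 4 and $1+q/(2\nu)$.

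As in [1], we assume that selected states can be reached without leaving the ROA. A trajectory may temporarily leave the certified ball, although it stays in the ROA. We count measurements only and make no claim about the cost of checking (8). The required threshold on $\epsilon$ may be very small.

## VIII. Example

Consider five oscillators and the Matérn kernel with $\nu=5/2$. All frequency vectors below may be scaled to be algebraic and to lie in $(0,1]^5$, so Theorem 3 applies.

| Frequency ratios | Exponent of pointwise methods | Optimal exponent |
|---|---|---|
| $1:1:1:1:1$ | at least $6$ | $5$ |
| $1:1:1:1:\sqrt2$ | at least $6$ | $13/3$ |
| $1:\sqrt2:\sqrt3:\sqrt5:\sqrt7$ | at least $6$ | $3$ |

In the second row, the maximum in (1) is attained by the four resonant modes alone. In the last row, Algorithm 1 needs essentially the square root of the number of measurements that any pointwise method requires.

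## IX. Conclusion

For weakly perturbed oscillators, the pointwise certificate of [1] is polynomially more expensive than safety demands. The same GP model, applied to orbit integrals, attains the optimal exponent when the frequencies are Diophantine and $\nu\ge q/4$. In that regime, resonances determine the exponent, and allowing unsafe experiments does not lower it.

## Appendix

### A. Measurement Count in Theorem 1

There are $O(\log(1/\epsilon))$ horizons, and

$$
N\le2\lambda\sum_Th_T^{-2\nu}|\mathcal D_T|.
$$

Since $|\mathcal D_T|\le Ch_T^{-q}$ and $h_T\ge h_1$, every summand is at most $C(\theta\epsilon)^{-(4\nu+2q)/(2\nu+1)}$. This is the estimate needed for the first choice of $\beta$.

Now let $\omega$ be Diophantine. Fix $T$ with $\mathcal X_T\ne\emptyset$, write $h=h_T$, and note that $h\le h_{2T}\le2h$. For each $x\in\mathcal X_T$, the horizon $2T$ violates (5) or (6).

*Case 1: $2T$ violates (5).* Then $h^{2\nu+1}=\theta^2\epsilon^2T>\theta^3\epsilon h/2$, and therefore

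$$
h^{-2\nu}|\mathcal D_T|\le Ch^{-2\nu-q}\le C(\theta^3\epsilon)^{-1-q/(2\nu)}.
$$

*Case 2: $2T$ satisfies (5).* Every $x\in\mathcal X_T$ then has a time $t\in[1,2T)$ with $|U_tx-x|\le2h$. Put $w_j=\max\{1,|z_j|/h\}$, and partition $\mathcal X_T$ according to the integers $\lfloor\log_2w_j\rfloor$. This gives $O(\log^m(1/\epsilon))$ classes.

Fix a representative $x$ of one class. The design points contributed by that class lie in a product of discs of radii $5hw_j$. Their number is at most $C\prod_jw_j^2$.

Relabel the modes so that $w_1\ge\dots\ge w_m$. Then $m^{-1/2}\le hw_1\le2$. Put $r_0=0$, $r_j=r(\{1,\dots,j\})$, and

$$
F=\{j:r_j>r_{j-1}\}.
$$

The set $F$ contains $1$ and indexes rationally independent frequencies. Exactly $r_j$ of its elements are at most $j$.

The return at time $t$ gives $\langle\omega_jt/2\pi\rangle\le C/w_j$ for all $j$. Let $n$ be the integer nearest to $\omega_1t/2\pi$. It differs from that number by $O(h)$. Since $t\ge1$ and $h$ is small, $1\le n\le2T$. Moreover,

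$$
\langle n\omega_j/\omega_1\rangle\le C/w_j+Ch\le C'/w_j.
$$

Condition (4) now implies $\prod_{j\in F\setminus\{1\}}w_j\le CT^{1+\eta}\le CT/\theta$. Hence

$$
w_1^{2\nu}\prod_{j\in F}w_j\le Ch^{-2\nu-1}T/\theta=C\theta^{-3}\epsilon^{-2}. \tag{9}
$$

Set $w_{m+1}=1$ and $d_j=\log(w_j/w_{j+1})\ge0$. Summation by parts and the definition (1) give

$$
\log\Big(w_1^{2\nu}\prod_jw_j^2\Big)=\sum_j(2\nu+2j)d_j\le\frac{\alpha(\omega)}2\sum_j(2\nu+r_j)d_j=\frac{\alpha(\omega)}2\log\Big(w_1^{2\nu}\prod_{j\in F}w_j\Big).
$$

By (9), the class contributes at most $C(\theta^{-3}\epsilon^{-2})^{\alpha(\omega)/2}$ to $h^{-2\nu}|\mathcal D_T|$.

For either choice of $\beta$, summing over classes and horizons yields

$$
N\le C\lambda\log^{m+1}(1/\epsilon)\,\theta^{-3\beta}\epsilon^{-\beta}\le\epsilon^{-(1+4\eta)\beta}\log(1/\delta)
$$

for sufficiently small $\epsilon$. ∎
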